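# AN INEXACT UZAWA ALGORITHM CAN FAIL FOR MOST RIGHT-HAND SIDES OF A DIFFERENTIABLE SADDLE-POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Uzawa algorithm with one Newton step per iteration, for everywhere differentiable maps whose Jacobians are symmetric and lie between $I$ and $\kappa I$. For a properly scaled preconditioner, the algorithm converges globally when $\kappa$ is below an explicit threshold. Above the threshold, and under a commutation condition on the matrices, we construct a map for which it fails from almost every initial guess. This happens for all right-hand sides in a given ball outside a set of arbitrarily small measure. The exceptional set cannot be removed, because local convergence always holds for an open dense set of right-hand sides.

2020 *Mathematics subject classification*: primary 65H10; secondary 65F10, 26A24.

*Keywords and phrases*: counterexample, inexact Uzawa algorithm, local convergence, nonlinear saddle-point problems.

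## 1. Introduction

We ask how far the convergence theory of inexact Uzawa methods can be extended for the system

$$F(x)+B^Ty=f,\qquad Bx-Cy=g. \tag{1.1}$$

Here $B\in\mathbb R^{m\times n}$ has rank $m$, the matrix $C$ is symmetric positive semi-definite, and $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz, strongly monotone and differentiable at every point.

For linear $F$, such methods were analysed by Elman and Golub [4] and by Bramble, Pasciak and Vassilev [1, 2]. Chen [3] and Hu and Zou [6] treated nonlinear $F$. Li, Huang and Li [11] replaced the nonlinear inner solve by a single Newton step. Their local convergence theorems require, among other things, that the relative linearization error $\omega$ be less than $1/2$. Huang and Ma [7] later gave further sufficient conditions in the energy norm.

If $F'$ is continuous, then $\omega$ is small near the solution. In [11, (2.8)] the corresponding limit relation is asserted under differentiability alone. It is a form of semismoothness [13], and does not follow from differentiability. One might still expect the restriction on $\omega$ to matter only for a null set of data, since $F'$ is approximately continuous almost everywhere.

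We show that this expectation is wrong. Suppose that $F'$ is symmetric with $I\le F'\le\kappa I$, and that the preconditioner satisfies $BB^T+C\le Q_B$. Let $\lambda$ be the largest eigenvalue of $B^T(Q_B-\frac12C)^{-1}B$.

- If $\kappa>2-\lambda/2$ and $CQ_B^{-1}BB^T$ is symmetric, there is one map $F$ for which the algorithm fails for most right-hand sides, from almost every initial guess (Theorem 3.8 and Corollary 3.9).
- If $\kappa<2-\lambda/2$, the algorithm always converges (Theorem 3.10(i)).
- For every $\kappa$ and every such $F$, it converges locally for an open dense set of right-hand sides (Theorem 3.10(ii)).

The first statement is the main result. The other two use standard arguments, and show that neither its threshold nor the word "most" can be improved. For $Q_B=BB^T+C$ with singular $C$, the threshold corresponds to $\omega=1/2$. One may always take $\kappa<2$ in the example. Newton's method for $F$ and the exact Uzawa method then both converge globally, so the failure is caused by combining them.

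The closest earlier example that we know is Kummer's [10]; see also [5]. It is a Lipschitz function for which Newton's method alternates from almost every starting point. It concerns one right-hand side, and the function is not differentiable everywhere. Our construction borrows two ideas. Differentiability is obtained as in Volterra's classical example. Random cells are used to intercept geometric sequences, as in Kolountzakis's work [9] on the Erdős similarity problem. The recent solution of the geometric case of that problem [8, 12] is not used. Interception alone is not enough here, because the iterates must also be held for ever.

Section 2 recalls the algorithms and reduces the construction to a scalar recursion. Section 3 contains the lemmas and theorems. Section 4 applies them to the test matrices of [11].

## 2. Algorithms

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $A_s$ for the symmetric part of $A$, and $|E|$ for the Lebesgue measure of a set $E$.

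The map $\Phi(x,y)=(F(x)+B^Ty,\,Bx-Cy)$ is a bi-Lipschitz homeomorphism. Indeed, let two arguments differ by $(x,y)$ and their images by $(f,g)$. If $\mu$ is the modulus of monotonicity, then $\mu\|x\|^2\le(f,x)-(g,y)$ and $\|y\|\le\mathrm{const}\,(\|f\|+\|x\|)$. So the inverse is Lipschitz and the range is closed. The range is also open, by invariance of domain. We denote the solution of (1.1) by $(x^*,y^*)$.

**ALGORITHM 1** ([11]). Let $Q_B$ be symmetric positive-definite. Starting from $(x_0,y_0)$, put $A_i=F'(x_i)$ and

$$x_{i+1}=x_i+A_i^{-1}(f-F(x_i)-B^Ty_i),\qquad y_{i+1}=y_i+Q_B^{-1}(Bx_{i+1}-Cy_i-g).$$

**ALGORITHM 2** ([11]). Proceed in the same way, but apply $A_i^{-1}$ with relative error at most $\delta$ in the energy norm.

The analysis in [11] uses the following inequalities, where $A=F'(x)$:

$$\|F(x')-F(x)-A(x'-x)\|_{(A^{-1})_s}\le\omega\|x'-x\|_{A_s}, \tag{2.1}$$

$$(1-\gamma)Q_B\le BA_s^{-1}B^T+C\le Q_B. \tag{2.2}$$

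Let $\mathcal F_\kappa$ be the class of everywhere differentiable maps with symmetric Jacobian and $I\le F'\le\kappa I$. A lower bound $\mu I$ is reduced to $I$ by dividing $F,f,y$ by $\mu$ and multiplying $C,Q_B$ by $\mu$. For this class we assume that

$$BB^T+C\le Q_B, \tag{2.3}$$

so that $0<\lambda\le1$. Every $F\in\mathcal F_\kappa$ then satisfies (2.1) globally with $\omega=\kappa-1$, and (2.2) with some $\gamma<1$. The counterexample also needs

$$CQ_B^{-1}BB^T=BB^TQ_B^{-1}C. \tag{2.4}$$

This holds for every $Q_B$ if $C=0$, and for every $C$ if $Q_B$ is a linear combination of $BB^T$ and $C$.

In the proofs we take $Q_B=I$, by using $Q_B^{1/2}y$ as the dual variable. Under (2.4), the matrices $C$ and $BB^T$ then commute. Hence there is a unit vector $\bar u$ with

$$C\bar u=c\bar u,\qquad BB^T\bar u=\tau\bar u,\qquad \tau=\lambda(1-c/2).$$

By (2.3), $0\le c<1$ and $0<\tau\le1-c$. Put $u=B^T\bar u/\sqrt\tau$, and consider maps of the form

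$$F(x)=ax+G((u,x))\,u,\qquad G:\mathbb R\to\mathbb R. \tag{2.5}$$

Let $t=(u,x^*)$, and suppose that $G(t)=0$. The errors $\xi_i=(u,x_i-x^*)$ and $\zeta_i=\sqrt\tau\,(\bar u,y_i-y^*)$ of Algorithm 1 satisfy

$$\xi_{i+1}=\xi_i-\frac{a\xi_i+\zeta_i+G(t+\xi_i)}{a+G'(t+\xi_i)},\qquad \zeta_{i+1}=(1-c)\zeta_i+\tau\xi_{i+1}. \tag{2.6}$$

We call $z_i=(\xi_i,\zeta_i)$ the *states* and $t+\xi_i$ the *positions* of the orbit.

## 3. Convergence and failure of the Uzawa algorithms

We begin with the lemmas.

**LEMMA 3.1.** *Let $0\le C\le I$, $D=(I-\frac12C)^{-1}$ and $y_+=(I-C)y+Bx$. Then*

$$\|y_+\|^2-\|y\|^2\le2(Bx,y)+(DBx,Bx).$$

**PROOF.** We have $2D^{-1}y+Bx=y+y_+$ and $Bx=D^{-1}(y_+-y)+\frac12C(y+y_+)$. So the right-hand side equals

$$(DBx,\,y+y_+)=\|y_+\|^2-\|y\|^2+\tfrac12(DC(y+y_+),\,y+y_+),$$

and the last term is nonnegative. □

In Lemmas 3.2–3.7 we assume (2.3), (2.4) and $\kappa>2-\lambda/2$. Fix $a\in(2-\lambda/2,\kappa)$, transcendental over $\mathbb Q(\lambda,c)$, and put

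$$s_0=\frac a2+\frac\lambda4>1,\qquad d=a-s_0=s_0-\frac\lambda2>0,\qquad r=\frac{(1-c)d}{s_0}\in(0,1).$$

Fix also $b\in(a,\min\{\kappa,a+d\})$, transcendental over $\mathbb Q(\lambda,c,a)$. For $z=(\xi,\zeta)$, define

$$\beta(z)=\zeta-\lambda\xi/2,\qquad R(z)=a\xi+\zeta=2s_0\xi+\beta(z).$$

Define the linear map $M_sz=(\xi_+,\zeta_+)$ by $\xi_+=\xi-R(z)/s$ and $\zeta_+=(1-c)\zeta+\tau\xi_+$. Then (2.6) reads

$$z_{i+1}=M_sz_i-\frac{G(t+\xi_i)}s\,(1,\tau),\qquad s=a+G'(t+\xi_i). \tag{3.1}$$

Substitution gives

$$\beta(M_sz)=r\beta(z)+\frac{(1-c)\lambda}2\Big(\frac1{s_0}-\frac1s\Big)R(z). \tag{3.2}$$

The map $M_s$ is invertible for $s\ne a$. The range of $M_a$ is the line spanned by

$$v=(1,\tau-(1-c)a),\qquad \beta(v)=-2(1-c)d.$$

The map $M_{s_0}$ has the eigenvalue $-1$, with eigenvector $v_-=(1,\lambda/2)$. Its other eigenvalue is $r$. The corresponding eigenvector $v_r$ with $\beta(v_r)=1$ has first component $-1/(s_0(1+r))$. Thus

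$$v=\frac{1-r}{1+r}\,v_-+\beta(v)\,v_r. \tag{3.3}$$

The plan is as follows. Where $G$ vanishes, the states tend to zero along $\mathbb Rv$. We insert rare oscillations in $G$ whose slopes move the state to $\mathbb Rv_-$ and keep it alternating there.

**LEMMA 3.2.** *There are a norm $\|\cdot\|_*$ on $\mathbb R^2$ with $\|v_-\|_*=1$ and a constant $c_1\in(0,1/d)$ such that*

$$\|M_sz\|_*\le\|z\|_*-c_1\big(|\beta(z)|+(s-s_0)\|z\|_*\big)\qquad\text{for } s_0\le s\le b.$$

**PROOF.** Let $e=s-s_0\in[0,2d]$ and $V(z)=\zeta^2/\tau+d\xi^2$. The scalar case of Lemma 3.1 gives $(\zeta_+^2-\zeta^2)/\tau\le2\xi_+\zeta+\lambda\xi_+^2$. Since $\zeta=(s-a)\xi-s\xi_+$, we obtain

$$V(z)-V(M_sz)\ge(d+2e)\xi_+^2+2(d-e)\xi\xi_++d\xi^2.$$

This form has determinant $e(4d-e)\ge2de$ and trace at most $6d$. It is therefore at least $\frac e3(\xi^2+\xi_+^2)$. The formula for $\zeta$ also shows that $V(z)\le\mathrm{const}\,(\xi^2+\xi_+^2)$. Together with (3.2), this gives constants $k_1,k_2>0$ such that

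$$\sqrt{V(M_sz)}\le(1-k_1e)\sqrt{V(z)},\qquad|\beta(M_sz)|\le r|\beta(z)|+k_2e\sqrt{V(z)}.$$

A multiple of $\sqrt V+\frac{k_1}{2k_2}|\beta|$ is the required norm. □

Put

$$c_2=\|(0,1)\|_*,\qquad c_3=\|(1,\tau)\|_*,\qquad c_0=\frac{\min\{1,c_1/c_2\}}{c_3},\qquad\rho=1-c_1d,\qquad\eta_0=\frac{1-\rho}3.$$

A pair $(E,G)$ is *admissible* if $E\subset\mathbb R\setminus\mathbb Z$ is open, $G$ is differentiable everywhere, and

$$s_0\le a+G'\le b,\qquad|G(X)|\le c_0\operatorname{dist}(X,\mathbb R\setminus E)^2\quad(X\in\mathbb R). \tag{3.4}$$

In particular, $G=G'=0$ outside $E$. A point $t$ is *regular* for $E$ if

$$|E\cap(t-\ell,t+\ell)|\le\eta_0\ell\qquad\text{for all }\ell>0.$$

A regular point does not lie in the closure of any open interval contained in $E$. By the Hardy–Littlewood maximal inequality, the points that are not regular form a set of measure at most $6|E|/\eta_0$.

**LEMMA 3.3.** *Let $(E,G)$ be admissible and let $t$ be regular for $E$. If $t+\xi_i\notin E$ for infinitely many $i$, then $z_i\to0$.*

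**PROOF.** Call $\ell>0$ *free* if neither $t+\ell$ nor $t-\ell$ lies in $E$. By regularity, every interval $[\rho\ell,(1+\rho)\ell/2]$ with $\ell>0$ contains a free number.

Suppose that $\ell$ is free and $\|z_i\|_*\le\ell$. Since $z_i=\xi_iv_-+\beta(z_i)(0,1)$, and the distance in (3.4) is less than one,

$$|G(t+\xi_i)|\le c_0\big|\ell-|\xi_i|\big|\le c_0\big(\ell-\|z_i\|_*+c_2|\beta(z_i)|\big).$$

By (3.1) and Lemma 3.2,

$$\|z_{i+1}\|_*\le\|z_i\|_*-c_1|\beta(z_i)|+c_0c_3\big(\ell-\|z_i\|_*+c_2|\beta(z_i)|\big)\le\ell.$$

So the orbit never leaves a ball of free radius, and some such ball contains $z_0$.

If $t+\xi_i\notin E$, then $\|z_{i+1}\|_*=\|M_az_i\|_*\le\rho\ell$. We may then replace $\ell$ by a free number not exceeding $(1+\rho)\ell/2$. This happens infinitely often. □

**LEMMA 3.4.** *There are $p\ge3$ and $s_1,\dots,s_p\in(s_0,a)$ such that $a,b,s_1,\dots,s_{p-1}$ are algebraically independent over $\mathbb Q(\lambda,c)$ and*

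$$\frac1{s_p}=\frac1{s_0}+\frac{2d\,\beta(z)}{\lambda s_0R(z)},\qquad z=M_{s_{p-1}}\cdots M_{s_1}v. \tag{3.5}$$

*Consequently $M_{s_p}\cdots M_{s_1}v\in\mathbb Rv_-$.*

**PROOF.** First take $s_1=\dots=s_{p-1}=s_0$, and let $p\to\infty$ through odd values. By (3.3), $R(z)$ has a positive limit, while $\beta(z)\to0$ from below. Hence (3.5) gives $s_p\in(s_0,a)$ for large odd $p$. This remains true when $s_1,\dots,s_{p-1}$ are increased slightly to algebraically independent values. Finally, (3.2) and (3.5) give $\beta(M_{s_p}z)=0$. □

We call $a,b,s_0,\dots,s_p$ *letters*, and put $q=p+2$. The next lemma will ensure that an orbit meets new random cells until it has had a chance to be trapped.

**LEMMA 3.5.** *Let $w_0,\dots,w_{l-1}$ be letters, and put $z_0=v$ and $z_{i+1}=M_{w_i}z_i$.*

(i) *All the numbers $\xi_i$, $\zeta_i$ and $R(z_i)$ are nonzero.*

(ii) *If the word has no $q$ consecutive letters different from $a$, then $\xi_0,\dots,\xi_l$ are distinct.*

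**PROOF.** All these quantities are rational functions of $a,b,s_1,\dots,s_{p-1}$ over $\mathbb Q(\lambda,c)$. By algebraic independence, an equality between them is an identity of rational functions.

We test such identities at the point where all the variables equal $\lambda/2$. The functions are regular there, with $d=r=0$, $v=v_-$ and $s_0=s_p=\lambda/2$. Hence $z_i=(-1)^i(1,\lambda/2)$ and $R(z_i)=(-1)^i\lambda$ at that point. This proves (i).

Put $w_{-1}=a$ and $e_i=w_i-s_0$. Up to second-order terms at the test point, (3.2) and the definition of $M_s$ give

$$\frac{\beta(z_i)}{\xi_i}\simeq-2(1-c)e_{i-1},\qquad\frac{\xi_{i+1}}{\xi_i}\simeq-1+\frac4\lambda\big(e_i+(1-c)e_{i-1}\big). \tag{3.6}$$

The differentials of $s-s_0$, for $s\in\{a,b,s_1,\dots,s_{p-1}\}$, are linearly independent. The differential of $s_p-s_0$ is zero at the test point, because both $d$ and $\beta(z)$ in (3.5) vanish there.

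Suppose that (ii) fails. After shortening the word, we have $\xi_k=\xi_l$ for some $k<l$. Evaluation at the test point shows that $l-k$ is even. By (3.6), the differential of

$$\sum_{i=k}^{l-1}\big(e_i+(1-c)e_{i-1}\big)$$

vanishes there. The coefficients are positive, so $w_{k-1},\dots,w_{l-1}\in\{s_0,s_p\}$. These are at least three letters.

The state following a letter $a$ is a nonzero multiple of $v$. We may therefore delete everything up to and including the last $a$. The remaining word has at most $p+1$ letters, so it omits some $s_j$ with $1\le j\le p-1$.

We claim that $s_p$ is a nonconstant function of $s_j$. Indeed,

$$M_sz=(\xi,(1-c)\zeta+\tau\xi)-\frac{R(z)}s(1,\tau).$$

By (i), the direction of $M_{s_j}\cdots M_{s_1}v$ therefore varies with $s_j$. The later factors in (3.5) are invertible, and $s_p$ determines the direction of their output. This proves the claim.

It follows that the parameters remain algebraically independent when $s_j$ is exchanged for $s_p$. Repeat the argument with this new set of variables, again testing at the point where all equal $\lambda/2$. Formula (3.6) still holds, and now it gives $w_{k-1}=\dots=w_{l-1}=s_0$. Hence

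$$z_l-z_k=(r^{l-k}-1)\beta(z_k)v_r,$$

and $\xi_k=\xi_l$ forces $\beta(z_k)=0$. Let $i$ be the index at which this run of letters $s_0$ begins. Then $\beta(z_i)=0$ by (3.2), while $w_{i-1}\ne s_0$. This contradicts the first formula in (3.6). □

We next define the oscillation. For $0\le k\le p$, take a zigzag which rises from $0$ with slope $b-a$, falls with slope $s_k-a$ to the opposite height, and returns to $0$ with slope $b-a$. Make these zigzags small enough to have disjoint supports in $(0,1)$. Let $P$ be their sum, extended with period one. Let $\pi_k$ be the midpoint of the $k$th falling segment, so that $P(\pi_k)=0$. Let $4\vartheta_0$ be the length of the shortest interval on which $P$ falls.

For small $\sigma>0$, we round off $P$ on closed intervals centred at its corners, of total length $\sigma$ per period. On each interval, let the derivative pass between the adjacent slopes along an affine copy of the Cantor function. That function has mean $1/2$, so $P$ is unchanged outside these intervals.

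The result $P_\sigma$ is $C^1$, and $P_\sigma'$ is locally constant outside a closed null set. It vanishes near the integers and equals $P$ within distance $\vartheta_0$ of each $\pi_k$.

**LEMMA 3.6.** *There is $\vartheta\in(0,\vartheta_0)$ with the following property. Let $(E,G)$ be admissible, $h>0$, and $(w_0,\dots,w_{q-1})=(s_1,\dots,s_p,s_0,s_0)$. Consider an orbit of (2.6) with $z_0\in\mathbb Rv$. Suppose that for $0\le i<q$ there are points $X_i$ such that*

$$|t+\xi_i-X_i|\le\vartheta h,\qquad G(X)=(w_i-a)(X-X_i)\quad\text{for }|X-X_i|<\vartheta_0h.$$

*Then $t+\xi_i\in E$ for all $i\ge p$.*

**PROOF.** The constants in this proof depend only on the fixed parameters. By (3.1), $z_{i+1}=M_{w_i}z_i+O(\vartheta h)$ for $i<q$. Lemma 3.4 and $M_{s_0}^2v_-=v_-$ then give $z_{p+2}-z_p=O(\vartheta h)$.

Starting from $z_p$, define $\hat z_i$ by using in (2.6), alternately, the affine formulas for $G$ at $X_p$ and $X_{p+1}$. Both steps are affine maps with the same linear part

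$$L(\xi,\zeta)=\big(-\zeta/s_0,\ (1-c-\tau/s_0)\zeta\big),$$

whose spectral radius is less than one. Thus $\hat z_{i+2}-\hat z_i=L^{i-p}(z_{p+2}-z_p)$, and the norms of these differences have sum $O(\vartheta h)$.

For small $\vartheta$, the positions of $\hat z_i$ therefore stay within $\vartheta_0h/2$ of $X_p$ and $X_{p+1}$ in turn. So $\hat z_i$ is the true orbit. Its positions lie in $E$, because $G'\ne0$ there. □

An admissible pair is *finite* if $E$ is a finite union of disjoint open dyadic intervals, $G$ is $C^1$, and $G'$ is locally constant outside a closed null set. A finite pair $(\tilde E,\tilde G)$ *extends* $(E,G)$ if it is obtained by adding intervals, with $\tilde G=G$ on $E$.

Let $\nu$ be the standard Gaussian measure on the data $(t,z_0)\in\mathbb R^3$. Let $\mathcal D$ be the set of data for which $t$ is regular for $E$ and $t+\xi_i\notin E$ for infinitely many $i$. Define $\tilde{\mathcal D}$ in the same way for an extension. Let $\mathcal S$ be the set of data outside $\mathcal D$, with $t$ regular for $E$, whose $G$-orbit has a position in $\tilde E\setminus E$. Thus $\mathcal S$ consists of the trapped orbits that the extension might disturb.

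**LEMMA 3.7.** *Let $\chi=(2\vartheta)^q/4$. For every $\eta\in(0,1)$, every finite pair has an extension such that*

$$|\tilde E\setminus E|\le\eta,\qquad\nu(\tilde{\mathcal D})+\nu(\mathcal S)\le(1-\chi)\nu(\mathcal D)+\eta.$$

**PROOF.** *Step 1: a random extension.* We use parameters $\Lambda,\varepsilon,N,\sigma,\Delta,h$, which will be chosen in this order. Let $\Delta\le1$ be a power of two that is smaller than the intervals of $E$. A *cell* is an open dyadic interval of length $\Delta$ in $[-\Lambda,\Lambda]\setminus E$.

Select the cells independently, each with probability $\varepsilon$, and add the selected cells to $E$. Give each cell $J$ an independent uniform number $\varphi_J\in[0,1)$. On a selected cell, put

$$\tilde G(X)=hP_\sigma(X/h+\varphi_J)$$

on every full period at distance at least $h^{1/3}$ from $\partial J$. Here a full period runs between consecutive integer values of $X/h+\varphi_J$. Put $\tilde G=0$ on the rest of $J$, and $\tilde G=G$ elsewhere. For small $h$ we have $h\|P_\sigma\|_\infty\le c_0h^{2/3}$, so this defines an extension.

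*Step 2: independent trials.* A *trial* consists of a selection with probability $\varepsilon$ and an independent uniform *phase* in $[0,1)$. It is *active* if it is selected and $P'\ne0$ at the phase. Its letter is $a+P'(\text{phase})$ if it is active, and $a$ otherwise.

In a sequence of independent trials, consider the first block of $q$ consecutive active trials. Choose $N$ so that this block is completed within $N$ trials with probability at least $1/2$. Given which trials are active, their phases are independent and uniform on $\{P'\ne0\}$. Hence, with conditional probability at least $(2\vartheta)^q$, the phases of the block lie within $\vartheta$ of $\pi_1,\dots,\pi_p,\pi_0,\pi_0$, respectively.

Choose $\sigma\le\chi/N$. With probability at least $2\chi-N\sigma\ge\chi$, both events occur and none of the first $N$ phases lies in a rounded interval. We call this *success*.

*Step 3: the old orbit.* Fix $t$ and $\xi_0$. For each $i\ge1$, both $\xi_i$ and $\zeta_i$ are locally affine functions of $\zeta_0$, with nonzero slopes, on an open set of full measure. For $i=1$ this is clear from (2.6). For the induction step, discard the preimage of the closed null set on which $G'$ is not locally constant. On the rest we have, locally,

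$$\xi_{i+1}=-\zeta_i/s+\mathrm{const},\qquad\zeta_{i+1}=(1-c-\tau/s)\zeta_i+\mathrm{const},$$

and $1-c-\tau/s>0$ because $s>1$.

Now take a datum in $\mathcal D$ with $|t|\le\Lambda-2$. By Lemma 3.3, $z_i\to0$. Since $t\notin\overline E$, the states eventually lie on $\mathbb Rv$. Let $k\ge1$ be the first index such that $z_k\in\mathbb Rv$ and every state of norm at most $\|z_k\|_*$ has its position in $(t-1,t+1)\setminus\overline E$. This index does not depend on the parameters of the extension.

For a word $w$, let $M_w$ be the corresponding product of matrices. By Lemma 3.2, the positions of all the states $M_wz_k$ lie in $(t-1,t+1)\setminus\overline E$. By the first paragraph of this step and Lemma 3.5(i), for almost every datum $\xi_k\ne0$ and none of these countably many positions is a dyadic rational. Fix such a datum.

*Step 4: the new orbit.* Let $\mathcal X$ be the finite set of positions of $M_wz_k$ for words of length at most $N$. For small $\Delta$, distinct points of $\mathcal X$ lie in distinct cells. Fix such a $\Delta$, take $h$ small, and follow the $\tilde G$-orbit that starts at $z_k$.

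At a position $X$ in a cell $J$, record whether $J$ is selected, together with the phase $X/h+\varphi_J$ modulo one. Stop after $N$ records, after a phase in a rounded interval, or after $q$ consecutive active records.

Before stopping, (3.1) shows inductively that the state is within $O(h)$ of $M_wz_k$, where $w$ is the word recorded so far. The constant is uniform over all outcomes. For small $h$, the position therefore lies in the same cell as the corresponding point of $\mathcal X$, and at distance greater than $2h^{1/3}$ from the ends of that cell.

By Lemma 3.5(ii), this cell has not been recorded before. The position is determined by the random variables of the cells already recorded. Hence each record is a new independent trial, and the records can be continued to an infinite sequence of independent trials.

In case of success, the state at the start of the block lies on $\mathbb Rv$, since it is either $z_k$ or the result of a step $M_a$. By Lemma 3.6, the positions then remain in $\tilde E$ for ever.

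The $\tilde G$-orbit from $z_0$ reaches $z_k$ unless one of the first $k$ positions lies in a selected cell. That has probability at most $k\varepsilon$. Therefore

$$\limsup_{\Delta\to0}\ \limsup_{h\to0}\ \mathbb P\big((t,z_0)\in\tilde{\mathcal D}\big)\le1-\chi+\min\{1,k\varepsilon\}. \tag{3.7}$$

*Step 5: choice of an outcome.* Consider a datum outside $\mathcal D$ with regular $t$. Its orbit has a finite number $k'$ of positions outside $E$, so it belongs to $\mathcal S$ with probability at most $\min\{1,k'\varepsilon\}$. If it does not belong to $\mathcal S$, its orbit is unchanged. Thus $\tilde{\mathcal D}\subset\mathcal S\cup(\mathcal D\cap\tilde{\mathcal D})$. Also, $\mathbb P(|\tilde E\setminus E|>\eta)\le2\Lambda\varepsilon/\eta$. Put

$$Y=\nu(\mathcal D\cap\tilde{\mathcal D})+2\nu(\mathcal S)+2\cdot\mathbf 1_{\{|\tilde E\setminus E|>\eta\}}.$$

Choose $\Lambda$ with $\nu(|t|>\Lambda-2)<\eta/3$. By dominated convergence, choose $\varepsilon$ so that all the above terms containing $\varepsilon$ contribute less than $\eta/3$ to the bound for $\mathbb EY$. Choose $N$ and $\sigma$ as in Step 2. By (3.7) and two applications of Fatou's lemma, there are $\Delta$ and $h$ with

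$$\mathbb EY<(1-\chi)\nu(\mathcal D)+\eta<2.$$

Any outcome with $Y\le\mathbb EY$ has both required properties. □

We can now prove the main result.

**THEOREM 3.8.** *Assume (2.3) and (2.4). Let $\kappa>2-\lambda/2$ and $\eta>0$. There are $F\in\mathcal F_\kappa$, a unit vector $u$ and a closed set $K\subset\mathbb R$ with $|\mathbb R\setminus K|<\eta$ such that the following hold.*

(i) *There is a constant $a$ such that $F(x)=ax$ and $F'(x)=aI$ whenever $(u,x)\in K$.*

(ii) *For every right-hand side with $(u,x^*)\in K$, and for almost every $(x_0,y_0)$, the iterates of Algorithm 1 satisfy*

$$\liminf_{i\to\infty}\|x_i-x^*\|>0.$$

**PROOF.** Start with $E_0=\emptyset$ and $G_0=0$. Apply Lemma 3.7 repeatedly, with tolerances whose sum is less than $\eta\eta_0/6$. This gives finite pairs $(E_j,G_j)$ and the corresponding sets $\mathcal D_j$ and $\mathcal S_j$. Summing the inequalities of the lemma gives

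$$\sum_j\big(\chi\,\nu(\mathcal D_j)+\nu(\mathcal S_j)\big)<\infty. \tag{3.8}$$

Let $E=\bigcup_jE_j$. Put $G=G_j$ on $E_j$ and $G=0$ outside $E$. Then $G$ is $C^1$ on $E$ and satisfies the quadratic bound in (3.4). That bound makes $G$ differentiable, with derivative zero, at every point outside $E$. Hence (2.5) defines a map $F\in\mathcal F_\kappa$.

The points that are not regular for $E$ have measure less than $\eta$. A point regular for $E$ is regular for every $E_j$.

By (3.8) and the Borel–Cantelli lemma, for almost every datum with $t$ regular for $E$ there is $j$ such that the datum lies in no $\mathcal D_l\cup\mathcal S_l$ with $l\ge j$. By induction on $l$, its $G_j$-orbit avoids $E\setminus E_j$, and so coincides with its $G$-orbit. The positions of this orbit eventually remain in $E_j$. Since $t\notin\overline{E_j}$, we have $\liminf|\xi_i|>0$.

By Fubini's theorem, for almost every regular $t$ this conclusion holds for almost every $z_0$. Choose a closed set $K$ of such $t$ with $|\mathbb R\setminus K|<\eta$. Then (i) holds because $K\cap E=\emptyset$, and (ii) follows from the reduction (2.6). □

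**COROLLARY 3.9.** *Assume (2.3), (2.4) and $\kappa>2-\lambda/2$. For every ball in $\mathbb R^{n+m}$ and every $\eta>0$, there is $F\in\mathcal F_\kappa$ with the following property. For all $(f,g)$ in the ball outside a set of measure less than $\eta$, Algorithm 1 fails to converge from almost every initial guess, and also from the zero initial guess.*

**PROOF.** For the maps just constructed, $\Phi(0)=0$. The Lipschitz constants of $\Phi$ and $\Phi^{-1}$ are bounded in terms of $B$, $C$ and $\kappa$. So the right-hand sides in the ball with $(u,x^*)\notin K$ have measure $O(|\mathbb R\setminus K|)$. A limit of the iterates would have to solve (1.1), so the first assertion follows.

If $t+\xi_0\notin E$, then $z_1=M_az_0$ depends only on $\zeta_0$. Such $\xi_0$ form a set of positive measure. For $t\in K$, failure therefore occurs for almost every $\zeta_0$ and all such $\xi_0$. The zero initial guess has position $0\notin E$ and $\zeta_0=-\sqrt\tau(\bar u,y^*)$. It thus fails for almost every $(x^*,y^*)$ with $(u,x^*)\in K$, and $\Phi$ preserves null sets. □

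The next theorem shows that the construction has reached its limits.

**THEOREM 3.10.** (i) *Assume (2.3), and let $F\in\mathcal F_\kappa$ with $\kappa<2-\lambda/2$. Then Algorithm 1 converges for every right-hand side and every initial guess.*

(ii) *Let $F$ be Lipschitz, strongly monotone and differentiable everywhere, with possibly nonsymmetric Jacobians. Suppose that every Jacobian satisfies the upper bound in (2.2). Then Algorithm 1 is locally linearly convergent for an open dense set of right-hand sides.*

**PROOF.** Write $x,y$ for the errors at one step and $x_+,y_+$ for those at the next. Let $\bar A_i$ be the mean of $F'$ over the segment from $x^*$ to $x_i$. Then

$$A_ix_+=(A_i-\bar A_i)x-B^Ty,\qquad y_+=(I-C)y+Bx_+. \tag{3.9}$$

(i) We have $A_i\ge I$ and $\|A_i-\bar A_i\|\le\kappa-1$. Lemma 3.1 gives

$$\|y_+\|^2+(\kappa-1)\|x_+\|^2\le\|y\|^2+(\kappa-1)\|x\|^2-(4-\lambda-2\kappa)\|x_+\|^2.$$

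Hence the primal errors tend to zero. By (3.9) and the injectivity of $B^T$, so do the dual errors.

(ii) The Jacobian is a pointwise limit of continuous difference quotients. By Baire's theorem, its points of continuity are dense. Let $\bar x$ be one of them, and put $A=F'(\bar x)$. Let $T$ be the linear map defined by (3.9) with $A_i=\bar A_i=A$.

From (2.2) we have $BA_s^{-1}B^T\le I-\frac12C$, and hence $B^TDB\le A_s$. For the map $T$, Lemma 3.1 gives

$$\|y_+\|^2\le\|y\|^2-(A_sx_+,x_+)<\|y\|^2\qquad(y\ne0).$$

Since $T$ depends only on $y$, its spectral radius is less than one. It is therefore a contraction in some norm.

There is an open ball about $\bar x$ such that (3.9) is a uniform contraction in this norm whenever $x^*$ and $x_i$ lie in the ball. Local linear convergence follows for every $x^*$ in the ball. The union $U$ of these balls is open and dense, and so is $\Phi(U\times\mathbb R^m)$. □

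**REMARK 3.11.** The Jacobians of (2.5) have at most two distinct eigenvalues. Two steps of unpreconditioned conjugate gradients or GMRES therefore solve the inner system exactly. With these solvers, Theorem 3.8 also applies to Algorithm 2, for every $\delta$.

**REMARK 3.12.** If $\kappa<2$, Newton's method for an equation $F(x)=f$ contracts the error by the factor $\kappa-1$. The exact Uzawa method also converges: its errors satisfy $(B^Ty,x_+)\le-\|x_+\|^2$, so Lemma 3.1 gives $\|y_+\|^2\le\|y\|^2-\|x_+\|^2$.

**REMARK 3.13.** The boundary case $\kappa=2-\lambda/2$ is not decided here, nor is Theorem 3.8 without (2.4). The positive lower limit in that theorem depends on the data, and no uniform bound for it is claimed.

## 4. An example

Since the construction uses infinitely many scales, we give an application in place of a computation. The experiments in [11] use the zero initial guess and the matrices

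$$B=(0,\ 2I_m-T_m),\qquad C=\operatorname{diag}(I_{m/2},0),\qquad Q_B=\tfrac54BB^T+C,$$

where $T_m$ has ones on the two diagonals next to the main diagonal and zeros elsewhere. The Jacobians there lie between $\frac45I$ and $\frac{21}5I$.

After scaling with $\mu=4/5$, the preconditioner is $BB^T+C$. Thus (2.3) and (2.4) hold, and $\lambda=1$ because $C$ is singular. Consider all everywhere differentiable maps with symmetric Jacobians between $\frac45I$ and $LI$.

- If $L<6/5$, Algorithm 1 converges globally for each of them.
- If $L>6/5$, then for any given ball of right-hand sides, one of them makes Algorithm 1 fail from the zero initial guess on all of that ball except a set of arbitrarily small measure.

The convergence observed in [11] therefore relies on more than the bounds on the Jacobian.

For these matrices, every $F\in\mathcal F_\kappa$ satisfies (2.1) and (2.2) globally, with $\omega=\kappa-1$ and $\gamma=1-1/\kappa$. Taking $\kappa$ close to $3/2$ gives counterexamples for every $\omega>1/2$ and every $\gamma>1/3$. They do not contradict the theorems of [11], which assume $\omega<1/2$. They show that, in this range of $\gamma$, no larger bound on $\omega$ suffices, even for local convergence from almost every initial guess with a typical right-hand side.
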